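# A maximality rule for inclusion dependencies gives Ackermannian speed-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannula axiomatized embedded dependencies through inclusion dependencies over new attributes, and suggested that their connection to greatest fixed points might make deductions succinct. We add a rule stating that new attributes carry the greatest solution of the inclusion dependencies that introduced them, and we determine its worst-case effect. An implication deduced in $\ell$ steps, $r$ of which use this rule, is established by the chase within $F_{r+1}(3^{\ell+1})$ rounds, where $F_k$ is level $k$ of the Ackermann hierarchy. For every $r$ this is optimal up to a constant factor in $\ell$, already for unary functional and binary inclusion dependencies. Hence some implications have deductions of linear length whose intermediate steps are inclusion dependencies, while their first-order proofs with cut have no primitive recursive size bound. Without the rule, new attributes still give an exponential saving over composing dependencies on the original attributes.

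## 1 Introduction

Implication of embedded dependencies is undecidable, so every complete proof procedure sometimes needs very long proofs. Procedures can nevertheless differ greatly in which implications they prove quickly. The chase [3] produces its witnesses one by one, and classical formal systems [4] compose dependencies into lemmas. Mitchell [11], Hannula and Kontinen [9], and Hannula [8] also allow *new attributes* in deductions. In the introduction of [8], Hannula points out that inclusion dependencies over new attributes translate into greatest fixed-point logic [7]. He suggests that steps of this kind may be more succinct than first-order ones. In this paper we determine how much can be gained.

The rules of [8] introduce new attributes by inclusion dependencies that refer only to old attributes, so no proper fixed point is formed. We allow these dependencies to refer to the new attributes too, and add a *maximality rule*, which is Park's fixed-point rule [13] written with inclusion dependencies. Our main result is that each step with this rule is worth exactly one level of the Ackermann hierarchy, measured by the worst-case depth of the chase (Theorems 2 and 3). The lower bound needs just one self-referential introduction,
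$$XY\subseteq AB,\qquad X\subseteq H,\qquad Y\subseteq X,$$
and gives an Ackermannian speed-up over first-order logic with cut.

Two further results delimit this. Without maximality, deductions reach only exponentially deep into the chase, but they can be exponentially shorter than proofs that compose dependencies over the original attributes (Theorem 4). In the other direction, Park's rule for arbitrary positive first-order definitions gives no more than an Ackermannian speed-up either (Theorem 5). All results concern unrestricted implication. The speed-ups hold on explicit families, and we do not claim that our rules simulate every first-order proof efficiently.

Non-elementary speed-ups over cut-free proofs are known for cuts [12, 17] and for epsilon terms [2]. The closest earlier result is Boolos's Ackermannian speed-up of second-order over first-order logic [5], which uses comprehension to obtain induction over the numbers. Our short deductions have no inductively defined set, no negation, and no nested implication. The upper bound is an analogue of Parsons's theorem on restricted induction [14]. Its proof uses step indexing [1] and finite approximations, as in the axiomatization of first-order consequences of inclusion logic [18]. The lower bound combines Robinson's pure iteration [15] with coinductive definitions of streams [16].

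## 2 Preliminaries

A *schema* is a finite family of disjoint finite sets of attributes, called *tables*. A *database* assigns to each table a relation, possibly empty or infinite, with values in a fixed infinite set.

An *atom* has the form $\vec x\in\vec B$. Here $\vec B$ is a nonempty sequence of attributes from one table, and $\vec x$ is an equally long sequence of variables. A valuation $v$ satisfies the atom if $v(\vec x)=s(\vec B)$ for some row $s$ of that table.

**Definition 1 (Dependency).** A *tuple generating dependency* (tgd) is a formula $\delta\to\exists\vec z\,\psi$, where $\delta$ and $\psi$ are nonempty conjunctions of atoms. An *equality generating dependency* (egd) is a formula $\delta\to x=y$. The variables of the *body* $\delta$ are universally quantified and include all free variables of the *head*. A valuation satisfying the body is a *match*.

The *inclusion dependency* (ind) $\vec A\subseteq\vec B$ is the tgd $\vec x\in\vec A\to\vec x\in\vec B$, with distinct variables $\vec x$. We write $A=B$ for $AB\subseteq AA$. The *unary functional dependency* $A\to B$ is the egd $xy\in AB\wedge xz\in AB\to y=z$. In an implication problem $\Sigma\models\sigma$, the set $\Sigma$ is finite and no atom repeats an attribute.

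The letter $u$ always denotes a mapping from variables to the attributes of a single table. It turns an atom $\vec x\in\vec B$ into the ind $u(\vec x)\subseteq\vec B$, and an equality $x=y$ into $u(x)=u(y)$. For a conjunction $\delta$, we write $u(\delta)$ for the resulting set of ind's.

We write $f^k$ for the $k$-fold iterate of $f$, and define
$$F_0(x)=x+2,\qquad F_{k+1}(x)=F_k^{\,x+1}(0).$$
Thus $F_1(x)=2x+2$, $F_2(x)=2^{x+2}-2$, and $F_3$ is a tower function. Up to a shift by 2 this is the usual Ackermann hierarchy, and $F_n(n)$ eventually exceeds every primitive recursive function of $n$. Each $F_k$ is strictly increasing, and
$$F_k(x)\ge x+2,\qquad F_{k+1}(x)\ge F_k(x),\qquad F_{k+1}(x)\ge 2x.$$
It follows that for $g=F_k^{\,q}$ with $q\ge1$,
$$g^{g(d)}(0)\;\le\; F_{k+1}\big(q\cdot g(d)\big)\;\le\; F_{k+1}^{\,q+1}\big(g(d)\big)\;\le\; F_{k+1}^{\,3q}(d).\tag{1}$$

## 3 Axiomatization

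The rules [EE], [CS], [CR] and [CT] below come from [8], with two changes to [CS].

First, its new attributes form a table of their own, as in polyteam semantics [10]. Some such change is needed for soundness: no extension of the relation $\{(0,1)\}$ over $AB$ satisfies both $XY\subseteq AB$ and $YX\subseteq AB$. This example is given in [8, Sect. 7] for a variant of [CS], but it applies to [CS] as well. A separate table can simply be empty.

Second, we permit self-reference in [CS]. The additional rule [CM] exploits it.

**Definition 2.** The rules are the following. In [CR] and [CT], egd's are included by taking $\vec z$ empty and $\psi$ an equality.

- **[TA] Trivial Axiom.** Infer any dependency that holds in all databases and has one atom in its body and one atom or equality in its head.
- **[EE] Equality Exchange.** From $A=B$ and an ind, infer the ind obtained by exchanging any occurrences of $A$ and $B$.
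- **[CS] Chase Start.** Let $\vec x$ list the variables of $\delta$, and let $\vec X=u(\vec x)$ be distinct *new* attributes, forming a new table. The atoms of $\delta$ may use old attributes or attributes of $\vec X$. Infer
$$u(\delta)\qquad\text{and}\qquad\delta\to\vec x\in\vec X.$$
- **[CR] Chase Rule.** From $\delta\to\exists\vec z\,\psi$ and $u(\delta)$, infer $u(\psi)$. Here $u(\vec z)$ are distinct *new* attributes, added to the table of $u$.
- **[CT] Chase Termination.** Let $\vec x$ list the variables of $\delta$. From $\delta\to\vec x\in u(\vec x)$ and $u(\psi)$, infer $\delta\to\exists\vec z\,\psi$.
- **[CM] Maximality.** Let $\vec X$ have been introduced by [CS] from $\delta(\vec x)$, and let $\vec Y=u(\vec x)$. From $u(\delta[\vec Y/\vec X])$, infer $\vec Y\subseteq\vec X$.

**Definition 3.** A *deduction* from $\Sigma$ is a sequence of steps, each applying a rule to members of $\Sigma$ or to earlier conclusions. A [CM] step may consist of several simultaneous instances. Attributes declared new must not exist before the step, and all others must. The *length* of a deduction is its number of steps, and its *rank* is its number of [CM] steps. For $\sigma$ over the original schema, it is a deduction *of* $\sigma$ if $\sigma$ is one of its conclusions or belongs to $\Sigma$.

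The following rules from [9, 11] take at most two steps with [TA] and [CR].

- **[IP]** From $A_1\dots A_n\subseteq B_1\dots B_n$, infer $A_{i_1}\dots A_{i_k}\subseteq B_{i_1}\dots B_{i_k}$.
- **[IT]** From $\vec A\subseteq\vec B$ and $\vec B\subseteq\vec C$, infer $\vec A\subseteq\vec C$.
- **[II]** From $\vec A\subseteq\vec B$, infer $\vec AA'\subseteq\vec BB'$, where $A'$ is new and $B'$ is in the table of $\vec B$.

**Example 1 (Maximality).** For $\delta=(xy\in AB\wedge y\in X)$, rule [CS] gives $XY\subseteq AB$ and $Y\subseteq X$. View $AB$ as a directed graph. The greatest solution consists of the edges that begin an infinite walk. Rule [CM] infers $UV\subseteq XY$ from $UV\subseteq AB$ and $V\subseteq U$. The attributes $U,V$ may have been added to the table of $XY$ itself, and this is how we shall use the rule.

## 4 Soundness and Completeness Theorem

**Theorem 1.** *If $\sigma$ has a deduction from $\Sigma$, then $\Sigma\models\sigma$. If $\Sigma\models\sigma$, then $\sigma$ has a deduction of rank $0$.*

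*Proof.* Start with a database satisfying $\Sigma$. We expand it step by step so that all conclusions hold, without changing any projection onto existing attributes. Rules [TA], [EE] and [CT] need no expansion. For [CR], each row of the table of $u$ gives a match of $\delta$, and we extend the row by witnesses for $\vec z$.

For [CS], take the union of all relations over $\vec X$ that satisfy $u(\delta)$. This union is the greatest solution. Adding a match of $\delta$ to it gives another solution, so it also satisfies $\delta\to\vec x\in\vec X$. The premises of [CM] say that the projection onto $\vec Y$, read as a relation over $\vec X$, is a solution. It is therefore contained in the greatest one.

Completeness is proved as in [8]. If $\Sigma\models\sigma$, then finitely many single chase steps lead from the body of $\sigma$ to its head ([3]; [8, Proposition 1]). Apply [CS] to the body. Represent each value of the chase by an attribute of the new table, and each row $s$ over $\vec B$ by the ind $s(\vec B)\subseteq\vec B$. Rule [II] gives these ind's for the initial rows. A tgd step is simulated by [IP], [CR] and [II], and an egd step by [IP], [CR] and [EE]. Finally [TA], [IP] and [EE] give the premises of [CT]. ∎

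The simulation also applies to dependencies over new attributes, and its length depends only on the simulated chase sequence.

## 5 Chase Revisited

In this section we bound the depth of the chase in terms of the length and rank of a deduction.

Let $U_0$ have one row for each atom in the body of $\sigma$, with the variables as values and fresh values in the other columns. To obtain $U_{t+1}$, treat all matches in $U_t$ of members of $\Sigma$ simultaneously. For a tgd, add rows witnessing its head, using fresh values. For an egd, identify the two values. This gives a homomorphism $U_t\to U_{t+1}$ under which the image of every match satisfies the corresponding head. The *depth* $\operatorname{dp}(\Sigma,\sigma)$ is the least $t$ such that the image of the initial match satisfies the head of $\sigma$ in $U_t$.

Fix a number $M$, and put $V_d=U_{M-d}$ for $0\le d\le M$. If $a$ is a value, row or valuation over $V_e$ and $d\le e$, then $a{\downarrow}d$ denotes its image over $V_d$.

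**Definition 4.** An *approximation* assigns to each table $W$ and each $d\le M$ a relation $W_d$ with values in $V_d$, such that $s\in W_e$ and $d\le e$ imply $s{\downarrow}d\in W_d$. The relations with index $d$ form a database, called *level $d$*. Let $g(d)\ge d$ for all $d$. A dependency has *delay $g$* if, whenever $g(d)\le M$ and $v$ is a match at level $g(d)$, the valuation $v{\downarrow}d$ satisfies the head at level $d$.

A delay may always be replaced by a larger function.

We construct an approximation along a deduction. An original table starts with its relations in the databases $V_d$. A table $W$ introduced by [CS] from $\delta$ starts with all rows over $V_0$ as $W_0$, and with
$$W_{d+1}=\{\,s\text{ over }V_{d+1}: s{\downarrow}d\text{ satisfies }\delta\text{ at level }d\,\}.\tag{2}$$
Here rows over $\vec X$ are read as valuations of $\vec x$, and self-referential atoms are evaluated in $W_d$. Induction on $d$ shows that $W_{d+1}$ maps into $W_d$.

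Later steps may change these relations. We therefore keep for each table $W$ a copy $W^\circ$, with its own attributes, which retains the starting relations. The *link* of $W$ is the ind from all attributes of $W^\circ$ to the corresponding attributes of $W$.

**Lemma 1.** *The construction can be carried out so that the following hold.*

1. *No step enlarges the projection of any $W_d$ onto previously existing attributes.*
2. *After $j$ steps, $k$ of which use [CM], all members of $\Sigma$, all conclusions and all links have delay $F_k^{\,3^j}$.*

*Proof.* Initially the members of $\Sigma$ and the links have delay $d\mapsto d+1$, which is at most $F_0$. Suppose the claim holds with $g=F_k^{\,3^j}$. We repeatedly use this consequence:

(†) If $u$ maps into $W$ and $u(\chi)$ has been derived, then for every $s\in W_{g(d)}$ the valuation $(s\circ u){\downarrow}d$ satisfies $\chi$ at level $d$.

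For the rules other than [CM], it suffices to obtain delay $g^3$.

**Case [TA].** The conclusion holds at each level.

**Case [EE].** Let $\vec C'\subseteq\vec D'$ be obtained from $\vec C\subseteq\vec D$ and $A=B$. For a row $s$ at level $g^2(d)$, there is a row $s'$ at level $g(d)$ with $s(\vec C){\downarrow}g(d)=s'(\vec D)$. In any row from level $g(d)$ or higher, the values of $A$ and $B$ have the same image at level $d$. Hence $s(\vec C'){\downarrow}d=s'(\vec D'){\downarrow}d$, and the conclusion has delay $g^2$.

**Case [CS].** By (2), the conclusions and the new link have delay $d\mapsto d+1$.

**Case [CT].** By the first premise, a match of $\delta$ at level $g^2(d)$ maps to $s(u(\vec x))$ for some row $s$ at level $g(d)$. Now (†) gives the head at level $d$.

**Case [CR].** Let $u$ map into $W$. By (†), a row of $W_{g^2(d)}$ gives a match of $\delta$ at level $g(d)$. The image of this match satisfies the head at level $d$. For an egd, this shows that the conclusion has delay $g^2$.

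For a tgd, replace $W_d$ by the set of all rows $s$ over the enlarged table, with values in $V_d$, such that $s$ restricts to a row of $W_d$ and $s\circ u$ satisfies $\psi$ at the old level $d$. This is again an approximation, and item 1 holds. We have just seen that every old row at level $g^2(d)$ maps to the restriction of a new row at level $d$. So an atom true at the old level $g^2(d)$ is true, after mapping, at the new level $d$. This gives delay $g^2$ for $u(\psi)$.

Consider any earlier dependency or link. A match at the new level $g^3(d)$ is also a match at the old one. Its head therefore holds at the old level $g^2(d)$, and hence at the new level $d$.

**Case [CM].** Let $P$ be the table of $\vec X$, and $W$ that of $\vec Y$. We show by induction on $e$ that, whenever $g^e(0)\le M$,
$$s\in W_{g^e(0)}\quad\Longrightarrow\quad s(\vec Y){\downarrow}e\in P^\circ_e.\tag{3}$$
For $e=0$ this holds because $P^\circ_0$ contains all rows.

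Put $m=g^e(0)\ge e$, and let $s\in W_{g(m)}$. By (†), $s(\vec Y){\downarrow}m$ satisfies $\delta[\vec Y/\vec X]$ at level $m$. There are two kinds of atoms in $\delta$.

- An atom that does not mention $\vec X$ holds at level $m$, and hence at level $e$. By item 1, it also holds at the level $e$ that was used in (2).
- An atom that mentions $\vec X$ is, after the substitution, witnessed by some $s'\in W_m$. By the induction hypothesis $s'(\vec Y){\downarrow}e\in P^\circ_e$, so the original atom holds in $P^\circ_e$.

Since $g(m)\ge e+1$, definition (2) gives $s(\vec Y){\downarrow}(e+1)\in P^\circ_{e+1}$. This proves (3).

Apply (3) with $e=g(d)$, followed by the link of $P$. We find that $\vec Y\subseteq\vec X$ has delay $d\mapsto g^{g(d)}(0)$, which by (1) is at most $F_{k+1}^{\,3^{j+1}}$. The approximation has not changed, so the same bound holds for simultaneous instances. ∎

**Theorem 2.** *If $\sigma$ has a deduction from $\Sigma$ of length $\ell$ and rank $r$, then*
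$$\operatorname{dp}(\Sigma,\sigma)\le F_{r+1}(3^{\ell+1}).$$

*Proof.* Let $g=F_r^{\,3^\ell}$, and apply Lemma 1 with $M=g^2(0)$. The body of $\sigma$ holds in $V_M=U_0$. By the links, its image is a match at level $g(0)$. Since $\sigma$ has delay $g$, its head holds at level $0$. By item 1 it then holds in $V_0=U_M$. Finally, $M=F_r^{\,2\cdot3^\ell}(0)\le F_{r+1}(3^{\ell+1})$. ∎

## 6 Speed-up Theorem

The delays in Lemma 1 arose by composition and iteration. We now show that deductions can realize any combination of these two operations.

**Definition 5.** A *program* $\pi$ is a sequence $\varphi_0,\dots,\varphi_n$ of functions on $\mathbb N$. The first is the successor function. Every other $\varphi_j$ is given either as a *composition* $\varphi_k\circ\varphi_l$ or as an *iteration* $\varphi_k^*$, where $k,l<j$ and $\varphi^*(x)=\varphi^x(0)$.

We use one table, with attributes $A,G_0,\dots,G_n,H,Z,Z',C$, and further attributes $B_j,H_j$ for each iteration $\varphi_j$. Write
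$$U\rhd_jV\quad\text{for}\quad UV\subseteq AG_j.$$
Let $\sigma$ be $C\subseteq H$, and let $\Sigma_\pi$ consist of:

- $A\to G_j$, for all $j\le n$;
- $G_k\rhd_lG_j$, if $\varphi_j=\varphi_k\circ\varphi_l$;
- $G_j\rhd_0B_j$, $\;G_k\rhd_jB_j$, $\;H\rhd_jH_j$ and $H_j\subseteq H$, if $\varphi_j=\varphi_k^*$;
- $Z\rhd_0Z'$, $\;Z\subseteq H$, $\;Z'\subseteq Z$ and $Z\rhd_nC$.

**Example 2.** Think of values as infinite sequences of numbers, and read $U\rhd_jV$ as $V=U\circ\varphi_j$. Thus $\rhd_0$ removes the first entry. The chase reaches one further number in each round, and $H$ collects sequences whose first entry has been reached. The deduction below considers the sequences *all* of whose entries are eventually reached. It shows that this set is closed under each $\varphi_j$, without computing any value of $\varphi_j$.

**Lemma 2.** *If $\pi$ has $r$ iterations, then $\sigma$ has a deduction from $\Sigma_\pi$ of rank $r$ and length $O(n+1)$. All its dependencies have bounded size. Apart from trivial axioms and one tgd given by [CS], all conclusions are ind's of arity at most four.*

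*Proof.* Each of the following inferences takes a bounded number of steps.

**(a)** *From $U\subseteq D$, $\;D\rhd_jD'$ and $U\rhd_jV$, infer $V\subseteq D'$.* Rule [II] gives $UV'\subseteq DD'$, whence $U\rhd_jV'$ and $V'\subseteq D'$. Applying [CR] to $A\to G_j$ gives $V=V'$, and [EE] gives the conclusion.

**(b)** *If $\varphi_j=\varphi_k\circ\varphi_l$, then from $U\rhd_kV$ and $U\rhd_jW$, infer $V\rhd_lW$.* Rule [II] gives $UVW'\subseteq AG_kG_j$. As before $W=W'$, so $VW\subseteq G_kG_j\subseteq AG_l$.

**(c)** *If $\varphi_j=\varphi_k^*$, then from $U\rhd_kV$ and $U\rhd_jW$, infer $W\rhd_0Y$ and $V\rhd_jY$ for a new $Y$.* Rule [II] gives $UVW'Y\subseteq AG_kG_jB_j$, and again $W=W'$. Hence $WY\subseteq G_jB_j\subseteq AG_0$ and $VY\subseteq G_kB_j\subseteq AG_j$.

If $r\ge1$, apply [CS] to introduce $X,X_0$ with
$$X\rhd_0X_0,\qquad X\subseteq H,\qquad X_0\subseteq X.\tag{4}$$
If $r=0$, let $X,X_0$ be $Z,Z'$, for which (4) belongs to $\Sigma_\pi$. From $X\subseteq A$, introduce by [II] attributes $X_1,\dots,X_n$ with $X\rhd_jX_j$. We derive $X_j\subseteq X$ by induction on $j$. The case $j=0$ is part of (4).

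Suppose $\varphi_j=\varphi_k\circ\varphi_l$. By (b), $X_k\rhd_lX_j$. Applying (a) to $X_k\subseteq X$ and $X\rhd_lX_l$ gives $X_j\subseteq X_l$. Hence $X_j\subseteq X$.

Suppose $\varphi_j=\varphi_k^*$. By (c), we obtain $Y$ with $X_j\rhd_0Y$ and $X_k\rhd_jY$. Applying (a) to $X\subseteq H$ and $H\rhd_jH_j$ gives $X_j\subseteq H_j\subseteq H$. Applying (a) to $X_k\subseteq X$ and $X\rhd_jX_j$ gives $Y\subseteq X_j$. We now have
$$X_j\rhd_0Y,\qquad X_j\subseteq H,\qquad Y\subseteq X_j,$$
which is (4) with $X_jY$ in place of $XX_0$. Rule [CM] gives $X_jY\subseteq XX_0$, and so $X_j\subseteq X$.

We also have $Z\subseteq X$. This is trivial if $r=0$. Otherwise it follows by [CM] from three members of $\Sigma_\pi$, and we include this instance in the first [CM] step. Applying (a) to $Z\subseteq X$, $X\rhd_nX_n$ and $Z\rhd_nC$ now gives $C\subseteq X_n\subseteq X\subseteq H$. ∎

For the comparison with first-order logic, write the dependencies as prenex sentences about one relation symbol. In particular, an ind says that for each row there is a row agreeing with it in the specified columns.

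**Lemma 3.** *Let $N=\varphi_n(0)$. Then $\operatorname{dp}(\Sigma_\pi,\sigma)\ge N$. Moreover, any set of fewer than $N$ ground instances of the Skolem forms of $\Sigma_\pi\cup\{\neg\sigma\}$ has a model.*

*Proof.* Take as values the identity function and all composites of the $\varphi_j$. Let $R_t$ consist of the following rows, where $c$ is any value, $h$ is a value with $h(0)\le t$, and $0\le i\le t$.

| $A$ | $G_j$ | $B_j$ | $H$ | $H_j$ | $Z$ | $Z'$ | $C$ |
|---|---|---|---|---|---|---|---|
| $c$ | $c\circ\varphi_j$ | $c\circ\varphi_j\circ\varphi_0$ | $h$ | $h\circ\varphi_j$ | $\varphi_0^{\,i}$ | $\varphi_0^{\,i+1}$ | $\varphi_0^{\,i}\circ\varphi_n$ |

Then $R_t\subseteq R_{t+1}$, and $R_t$ satisfies every member of $\Sigma_\pi$ except $Z'\subseteq Z$. For an iteration $\varphi_j=\varphi_k^*$, this uses the identities
$$\varphi_j\circ\varphi_0=\varphi_k\circ\varphi_j\qquad\text{and}\qquad\varphi_j(0)=0.$$
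The other cases can be read off the table. For $Z'\subseteq Z$, each row of $R_t$ has a witness in $R_{t+1}$.

Fix a row $s_0\in R_0$. Its $C$-value is $\varphi_n$, which does not occur in column $H$ of $R_t$ when $t<N$. Map the single row of $U_0$ to $s_0$. By the properties above, this extends round by round to homomorphisms $U_t\to R_t$ that commute with the chase maps. Hence the depth is at least $N$.

For the second claim, let the *height* of a row be the least $t$ such that it lies in $R_t$. Interpret the Skolem functions of the ind's so that they send each row of height $t$ to a witness in $R_{t+1}$. Let the constants of $\neg\sigma$ name $s_0$. This fixes the values of all ground terms, once the functions are defined arbitrarily elsewhere.

Given fewer than $N$ instances, choose $t<N$ such that no instance of an ind has a row of height exactly $t$ as its body. Interpret the relation symbol as $R_t$. If the body of one of these instances is true, then its height is below $t$, so its witness lies in $R_t$. The functional dependencies and the Skolem form of $\neg\sigma$ hold outright. ∎

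Let LK be the first-order sequent calculus with cut and equality. We use the following standard consequence of cut elimination and Herbrand's theorem [6]. There is a constant $c_0$ such that, if a finite set of prenex sentences has an LK refutation with $s$ symbols, then some set of at most $F_3(s^{c_0})$ ground instances of their Skolem forms has no model.

**Theorem 3.** *Let $r\ge0$ and $m\ge1$. There are a set $\Sigma_{r,m}$ of $O(r+m)$ unary functional and at most binary inclusion dependencies over one table, and a unary ind $\sigma$, with the following properties.*

1. *There is a deduction of $\sigma$ from $\Sigma_{r,m}$ of rank $r$ and length $O(r+m)$, of the form given in Lemma 2.*
2. $\operatorname{dp}(\Sigma_{r,m},\sigma)\ge F_{r+1}(2^m-1)$.
3. *Every deduction of $\sigma$ of rank below $r$ has length $\ell$ with $3^{\ell+1}\ge F_{r+1}(2^m-2)$.*
4. *Every LK refutation of $\Sigma_{r,m}\cup\{\neg\sigma\}$ has size $s$ with $F_3(s^{c_0})\ge F_{r+1}(2^m-1)$.*

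*Proof.* We have $F_0=\varphi_0\circ\varphi_0$ and $F_{k+1}=F_k^*\circ\varphi_0$. So a program reaches $F_r$ with $2r+1$ instructions, $r$ of which are iterations. Composing the last function with itself $m$ times in succession gives $\varphi_n=F_r^{\,2^m}$, and thus $\varphi_n(0)=F_{r+1}(2^m-1)$. Items 1, 2 and 4 follow from Lemmas 2 and 3. For item 3, Theorem 2 gives
$$F_r(3^{\ell+1})\ge F_{r+1}(2^m-1)=F_r\big(F_{r+1}(2^m-2)\big),$$
and $F_r$ is strictly increasing. ∎

**Corollary 1.**

1. *For each fixed $r$, the greatest depth of an implication with a deduction of rank at most $r$ and length at most $\ell$ is $F_{r+1}(2^{\Theta(\ell)})$.*
2. *Rank $1$ has exponential speed-up over rank $0$. For each $r\ge2$, rank $r$ has non-elementary speed-up over rank $r-1$.*
3. *The implications $\Sigma_{n,n}\models\sigma$ have deductions of length $O(n)$, but the size of their shortest LK proofs has no primitive recursive bound in $n$.*

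The last statement extends to every calculus whose proofs translate into LK with primitive recursive overhead.

## 7 Deductions without Maximality

We next make the comparison proposed in [8], using neither self-reference nor [CM]. A *composition proof* is a sequence of dependencies over the original schema. Each one belongs to $\Sigma$, or comes with a chase sequence that establishes it from earlier ones, treating one match at a time. Its size counts all symbols, including the rows written at each chase step. Thus lemmas may be reused freely, but they cannot mention new attributes.

**Theorem 4.** *There are sets $\Sigma_n$ of $O(n)$ tgd's and a tgd $\sigma$ such that $\sigma$ has a deduction from $\Sigma_n$ of rank $0$ and length $O(n)$, with dependencies of bounded size, whereas every composition proof has size at least $2^n-2$.*

*Proof.* Use unary tables $S,B$ and binary tables $E=D_0,D_1,\dots,D_n$. Let $\Sigma_n$ consist of
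$$\begin{aligned}
&xy\in E\to\exists z\,(yz\in E), && xy\in D_k\wedge yz\in D_k\to xz\in D_{k+1}\quad(k<n),\\
&x\in S\wedge xy\in D_n\to y\in B,\quad && xy\in E\wedge y\in B\to x\in B.
\end{aligned}$$
Let $\sigma$ be $x\in S\wedge xy\in E\to x\in B$.

For the short deduction, put $P_0=E$. Apply [CS] to $xy\in P_k\wedge yz\in P_k$, and let $P_{k+1}$ be the pair of new attributes corresponding to $x$ and $z$. Consider
$$xy\in E\to\exists zw\,(xz\in P_k\wedge zw\in E),\qquad P_k\subseteq D_k,\qquad xy\in P_k\wedge y\in B\to x\in B.$$
For $k=0$ these follow at once from $\Sigma_n$. For $k+1$ they follow from the case $k$, the conclusions of [CS], and $\Sigma_n$, by chase sequences of bounded length. For $k=n$ they give $\sigma$ in the same way. The simulation in Theorem 1 yields the required deduction.

For the lower bound, call a sequence of databases a *run* if each step either deletes rows or applies a member of $\Sigma_n$, using values never used before as witnesses. Let $s_i$ be the size of a composition proof up to and including its $i$th dependency. We claim that, given a match of this dependency in any database, some run makes its head true, keeps all initial rows, and never holds more than $s_i$ additional rows.

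This is clear for members of $\Sigma_n$. Otherwise, replay the accompanying chase sequence, using the induction hypothesis for each step. Of the rows created in replaying a step, keep only those that witness its head. Egd steps need no action, since an egd implied by tgd's holds in every database. The kept rows number at most $s_i-s_{i-1}$, and the current step uses at most $s_{i-1}$ more. This proves the claim.

A composition proof of $\sigma$ of size $s$ therefore gives a run from $\{a\in S,\ ab\in E\}$ to $a\in B$ that never holds more than $s+2$ rows. The $E$-rows occurring in this run form a tree with root $a$, and each is created only once. A $D_k$-row always joins a node to a descendant at distance $2^k$.

Trace back the derivation of $a\in B$. Some node at depth $2^n$ entered $B$ by the third dependency, and afterwards the fourth was applied along every edge of its path to $a$. All these edges were created before that node entered $B$, and a deleted edge cannot be restored. So they were present simultaneously, and $s+2\ge2^n$. ∎

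## 8 Positive Fixed Points

Finally we show that general positive definitions do not improve on the Ackermannian speed-up. Consider relational formulae built with $\wedge,\vee,\exists,\forall$ from $\top$, first-order literals, and unnegated atoms $P(\vec y)$ for new symbols $P$. Each $P$ has a defining formula $\theta_P(\vec x)$ of this kind, which may use $P$ and earlier symbols.

Let $\mathrm{LK}^\nu$ be LK for these formulae, with the negation rules restricted to first-order atoms. Add the axioms $P(\vec y)\Rightarrow\theta_P(\vec y)$, their converses, and Park's rule
$$\frac{\psi(\vec x)\Rightarrow\theta_P[\psi/P](\vec x)}{\psi(\vec y)\Rightarrow P(\vec y)}.$$
The size of a proof includes its defining formulae.

**Theorem 5.** *There is an elementary function $E$ with the following property. If a sequent without new symbols has an $\mathrm{LK}^\nu$ proof of size $s$ with $r$ uses of Park's rule, then it has an LK proof of size at most $E(F_{r+1}(3^s))$.*

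*Proof.* Let $\chi^{(d)}$ result from $\chi$ by replacing each $P$ by $P^{(d)}$, where $P^{(0)}=\top$ and $P^{(d+1)}=\theta_P^{(d)}$. By positivity, LK proves $\chi^{(e)}\Rightarrow\chi^{(d)}$ for $e\ge d$, in size $s^{O(e+1)}$.

Put $g_j=F_k^{\,3^j}$, where $k$ counts the uses of Park's rule among the first $j$ lines. For line $j$, say $\Gamma\Rightarrow\Delta$, we derive in LK its *translation at $d$*,
$$\Gamma^{(g_j(d))}\Rightarrow\Delta^{(d)}.$$
Write $g=g_{j-1}$. The translated axioms follow from monotonicity and first-order reasoning about equality. The rules other than cut and Park's rule commute with the translation. For a cut on $\chi$, translate the premise with $\chi$ on the right at $g(d)$, and the other premise at $d$. Then use monotonicity and cut on $\chi^{(g(d))}$.

For Park's rule, we derive $\psi^{(g^e(0))}\Rightarrow P^{(e)}$ by induction on $e\le d$, as in (3). With $m=g^e(0)$, the premise gives $\psi^{(g(m))}\Rightarrow(\theta_P[\psi/P])^{(m)}$. By positivity and the induction hypothesis, the right side implies $\theta_P^{(e)}=P^{(e+1)}$. Inequality (1) gives $g^d(0)\le g_j(d)$, as required.

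In each case, the translation of line $j$ at $d$ uses only translations of lines $i<j$ at indices $e$ with $g_i(e)\le g_j(d)$. Translating the last line at $0$ therefore involves only indices up to $M=F_{r+1}(3^s)$. There are at most $s(M+1)$ translations to derive, and each follows from earlier ones in size $s^{O(M)}$. Since $s\le M$, the total size is elementary in $M$. The last line contains no new symbols, so it is its own translation. ∎
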